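# Order Barriers and Arbitrary Order for Low-Rank Splitting of Stiff Matrix Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order error bounds for low-rank Strang splitting of parabolic matrix differential equations rely on a compatibility condition between the stiff Sylvester operator and the nonlinearity. We study how much can be gained by other compositions of the same two flows, with the linear flow running forward in real time. With real coefficients and $N$ nonlinear substeps in total, the worst-case error is at least $(4N)^{-2}$ under the compatibility condition and at least $(4N)^{-1}$ without it. This holds for arbitrary step sizes and for solutions of rank one. For holomorphic nonlinearities, complex nonlinear substeps remove both barriers. For every $p$ we construct splittings of order $p$, uniformly in the stiffness, with polylogarithmically many stages per step and without any compatibility condition. At fixed rank the error is $O(\tau^p+\delta+\varepsilon)$, provided that the initial error $\delta$ and the normal component $\varepsilon$ of the nonlinearity near the solution are small. Conversely, a uniform bound of order greater than one at all grid points requires at least $c\log^2(1/\tau)$ stages per step.

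## Introduction

This paper concerns the time integration of

$$
\dot X(t)=\mathcal AX(t)+G(t,X(t)),\qquad \mathcal AZ:=AZ+ZA^*,\qquad X(0)=X^0\in\mathbb C^{m\times m}, \tag{1}
$$

where $A$ is stiff, typically a discretized elliptic operator, and $G$ is non-stiff. Splitting is attractive when a low-rank approximation of $X(t)$ is sought. The flow of $\mathcal A$ preserves the rank, the flow of $G$ can be handled by a non-stiff low-rank integrator, and composing the two requires no linear combinations of their results.

Ostermann, Piazzola and Walach [2] analyzed the Lie–Trotter method of this type and obtained the time error $\tau(1+|\log\tau|)$. Scalone and Guglielmi [1] combined Strang splitting with the integrator of [3]. Their time error bound is $\tau^2(1+|\log\tau|)$, under the compatibility condition

$$
\|\mathcal A\,G(t,X(t))\|\le C,\qquad 0\le t\le T. \tag{2}
$$

For a Lyapunov equation that violates (2), they observe an order close to one. We ask whether another composition of the same two flows can dispense with (2), or exceed order two.

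For real coefficients the answer to both questions is no, even with graded or adaptive steps (Theorem 1). If $G$ is holomorphic and its substeps may be complex, the answer to both is yes: every order is attained, with neither (2) nor a bound on $\mathcal AX^0$ (Theorem 2). The low-rank version of this result assumes, as in [3], a small normal component near the solution. The number of stages per step grows like a power of $|\log\tau|$, and some growth of this kind is necessary (Theorem 3).

The barrier at order two for real forward splittings is classical [4, 5], with a quantitative form in [6]. Theorem 1 also rests on the positivity of a quadratic form. Its main content is that, without (2), stiffness lowers the barrier to order one for all sequences of substeps.

Complex coefficients were used in [7, 8] to raise the classical order for parabolic problems. Every classical order is possible with positive linear substeps [9]. However, high-order complex schemes are observed to lose their order under Dirichlet or Neumann conditions [8, 10]. The remedies we know of modify the subproblems. They give order two in [11, 12], and order three in [13], where the analysis is for a simplified linear setting. Modified splittings of arbitrary order for Schrödinger equations appear in [14, 15]. To our knowledge, Theorem 2 is the first result that obtains arbitrary order for this parabolic class through the scalar splitting coefficients alone.

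Several tools are borrowed. We expand in Chen–Fliess series [16], and we thin out discrete measures by Carathéodory's theorem, as in the recombination method of [17]. The truncation estimate follows the approach of [18]. The proof of Theorem 3 uses Newman's geometric nodes [19] and is close in spirit to known quadrature bounds [20]. The new ingredient is a superposition of a scheme with finer copies of itself (Lemma 4). It multiplies the leading error of one step by any prescribed factor, so that a few modified steps can cancel the errors of all the others.

Section 1 defines the methods. Section 2 states the results and proves the convergence theorem. Section 3 gives the test problems that prove the lower bounds.

## 1 Low-rank splitting of stiff matrix differential equations

### 1.1 General splitting schemes

Let $\Phi^A_h(Z)=\mathrm e^{h\mathcal A}Z=\mathrm e^{hA}Z\mathrm e^{hA^*}$ for $h\ge0$. For $h\in\mathbb C$, let $\Phi^{G,t}_h$ be the time-one flow of $Z'=h\,G(t,Z)$, with $t$ frozen.

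A *scheme with $N$ stages* is a sequence $(a_0,b_1,a_1,\dots,b_N,a_N)$ with

$$
a_i\ge0,\qquad b_i\in\mathbb C,\qquad \sum_i a_i=\sum_i b_i=1 .
$$

Its nodes are $s_i=a_0+\dots+a_{i-1}$, and its *variation* is $\sum_i|b_i|$. It is *real* if all $b_i$ are real. The full-rank step from $t$ to $t+\tau$ is

$$
\mathcal S_\tau=\Phi^A_{a_N\tau}\circ\Phi^{G,t+s_N\tau}_{b_N\tau}\circ\cdots\circ\Phi^A_{a_1\tau}\circ\Phi^{G,t+s_1\tau}_{b_1\tau}\circ\Phi^A_{a_0\tau}. \tag{3}
$$

Strang splitting is the scheme $(\frac12,1,\frac12)$. A whole computation on $[0,T]$, with varying step sizes and schemes, is itself one step of the form (3) with $\tau=T$.

### 1.2 The low-rank integrator

Let $\mathcal M$ be the manifold of matrices of rank $r$, and let $P(Y)$ be the orthogonal projection onto its tangent space at $Y$. Fix an explicit Runge–Kutta method of order $p$. The map $\widetilde\Phi^{G,t}_h$ consists of one step of this method for $Z'=G(t,Z)$, with step size $h$ and $t$ frozen, followed by SVD truncation to rank at most $r$.

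Replacing $\Phi^G$ by $\widetilde\Phi^G$ in (3) gives the low-rank step $\widetilde{\mathcal S}_\tau$. Starting from a matrix $Y^0$ of rank at most $r$, it produces approximations $Y^n$ at the times $t_n=n\tau$. The rank is at most $r$ after every substep.

## 2 Convergence analysis

### 2.1 The main results

We use the Frobenius norm and the operator norms it induces.

**Assumption 1.**

(a) There are $\omega\ge0$ and $C_s\ge1$ such that, for $t>0$,
$$\|\mathrm e^{t\mathcal A}\|\le \mathrm e^{\omega t},\qquad \|\mathcal A\mathrm e^{t\mathcal A}\|\le C_s\,t^{-1}\mathrm e^{\omega t}.$$

(b) The solution exists on $[0,T]$, with $\|X(t)\|\le B$. The map $G$ is holomorphic, with $\|G\|\le B$ and $\|\partial_ZG\|\le L$, on
$$\mathcal U=\{(t,Z)\in\mathbb C\times\mathbb C^{m\times m}:\ |t-s|<\gamma,\ \|Z-X(s)\|<\gamma\text{ for some }s\in[0,T]\}.$$

(c) For $t\in[0,T]$ and $Y\in\mathcal M$ with $\|Y-X(t)\|<\gamma$,
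$$\|G(t,Y)-P(Y)G(t,Y)\|\le\varepsilon.$$

Part (a) is the parabolic hypothesis of [1, 2]. Part (b) strengthens smoothness to holomorphy, which holds for Lyapunov, Riccati and other polynomial nonlinearities. Part (c) is imposed in a neighborhood of the solution, as in [3], whereas [1, 2] state it along one trajectory. Condition (2) is not part of the assumption.

**Theorem 1 (Barriers for real schemes).** *Let $N\ge1$ and $\alpha\in\{0,1\}$. There is a linear autonomous problem (1) with $m=3$, $T=1$, $\mathcal AX^0=0$ and a solution of rank one, such that every real scheme with at most $N$ stages satisfies*

$$
\|X(1)-\mathcal S_1(X^0)\|\ge(4N)^{-1-\alpha}.
$$

*The problem satisfies Assumption 1 with*

$$
r=1,\qquad \varepsilon=\omega=0,\qquad C_s=L=\gamma=1,\qquad B=3. \tag{4}
$$

*For $\alpha=1$ it also satisfies (2) with $C=1$. The same bound holds for $\widetilde{\mathcal S}_1$ if the Runge–Kutta method has order at least two.*

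Thus real splittings can improve the time errors in [1] and [2] by at most their logarithmic factors.

**Theorem 2 (Arbitrary order without compatibility).** *Fix an integer $p\ge1$, the Runge–Kutta method, and $\omega,C_s,L,B,\gamma,T$. There are constants $\tau_0,c,C>0$ depending only on these data, an exponent $\kappa$ depending only on $p$, and for every $0<\tau\le\tau_0$ a scheme with*

$$
N\le C|\log\tau|^\kappa,\qquad \sum_i|b_i|\le2,
$$

*with the following property. For every problem satisfying Assumption 1 with these constants, and every $Y^0$ of rank at most $r$ with $\|X^0-Y^0\|\le\delta$ and $\delta+\varepsilon\le c$,*

$$
\|X(t_n)-Y^n\|\le C(\tau^p+\delta+\varepsilon),\qquad 0\le t_n\le T. \tag{5}
$$

*Under (a) and (b) alone, the full-rank splitting started at $X^0$ has error at most $C\tau^p$.*

The coefficients and constants have no further dependence on $m$, $r$, $A$, $G$ or the singular values. Applying the theorem with $p+1$ in place of $p$ gives the time error $O(N_{\rm tot}^{-p})$, where $N_{\rm tot}$ is the total number of stages on $[0,T]$. This is the quantity to compare with Theorem 1.

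**Theorem 3 (Necessary number of stages).** *There is an absolute constant $C_0$ with the following property. Let $\alpha\in\{0,1\}$ and $0<\tau\le T=1$. For every scheme with $N$ stages, real or complex, some problem satisfying Assumption 1 with the constants (4) has*

$$
\|X(\tau)-\mathcal S_\tau(X^0)\|\ge\tau^{1+\alpha}\mathrm e^{-C_0\sqrt N}.
$$

*For $\alpha=1$ this problem satisfies (2) with $C=1$. Hence a uniform error bound $O(\tau^p)$ at all grid points, with $p>1+\alpha$, requires $N\ge c\log^2(1/\tau)$ for some $c>0$ and all small $\tau$.*

**Remark 1.** The term $\varepsilon$ in (5) cannot be replaced by the term $\tau\varepsilon$ stated in [1, Theorem 1]. Take $A=0$, $G=\operatorname{diag}(0,\varepsilon)$, $X^0=\operatorname{diag}(1,0)$ and $r=1$, with $\varepsilon\le1$. Then $X(1)$ has distance $\varepsilon$ from the matrices of rank at most one. Summing the local bound of [1, Lemma 1] also gives $\varepsilon$.

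### 2.2 Detailed convergence proofs

We first formulate approximate order conditions that do not involve $A$ or $G$, and then solve them. Afterwards we show that they control the local error, and we add the effect of truncation.

#### 2.2.1 Order conditions that are uniform in the stiffness

Fix $0<\theta\le\pi/8$ and let $\mathbb S=\{z:|\arg z|\le\theta\}\cup\{0\}$. Let $\mathcal H_k$ be the space of bounded continuous functions of $g=(g_0,\dots,g_k)\in\mathbb S^{k+1}$ that are holomorphic in the interior.

If $f\in\mathcal H_k$, and $\psi:\mathbb S^{l+1}\to\mathbb S^{k+1}$ is continuous and holomorphic in the interior, then $f\circ\psi\in\mathcal H_l$. Indeed, $f\circ\psi$ is the locally uniform limit of $f(\psi+\eta(1,\dots,1))$ as $\eta\downarrow0$. We use this fact without further mention.

A compactly supported complex measure $\nu$ on $[0,\infty)^{k+1}$ is said to have *degree* $k$. Put

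$$
\|\nu\|_*=\sup\{|\nu(f)|:f\in\mathcal H_k,\ |f|\le1\}\le\|\nu\|_{\rm TV}.
$$

For measures of degrees $k$ and $l$, let the product $\nu\nu'$ be the image of $\nu\otimes\nu'$ under

$$
(g,h)\mapsto g\cdot h=(g_0,\dots,g_{k-1},g_k+h_0,h_1,\dots,h_l).
$$

This product is associative. If $f\in\mathcal H_{k+l}$ and $|f|\le1$, then $g\mapsto\int f(g\cdot h)\,d\nu'(h)$ belongs to $\mathcal H_k$ and is bounded by $\|\nu'\|_*$. Hence $\|\nu\nu'\|_*\le\|\nu\|_*\|\nu'\|_*$. On formal series $W=\sum_jW_j$, with $W_j$ of degree $j$, the seminorms

$$
\|W\|_{(k)}=\sum_{j\le k}\|W_j\|_*
$$

are therefore submultiplicative.

Let $\mathsf e_a$ be the unit mass at $a$, of degree zero, and let $\mathsf x$ be the unit mass at $(0,0)$, of degree one. Then $\mathsf e_{g_0}\mathsf x\,\mathsf e_{g_1}\cdots\mathsf x\,\mathsf e_{g_k}$ is the unit mass at $g$. It stands for $k$ applications of $G$, separated by linear flows of lengths $g_i$. We represent a scheme by the series

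$$
W=\mathsf e_{a_0}\exp(b_1\mathsf x)\,\mathsf e_{a_1}\cdots\exp(b_N\mathsf x)\,\mathsf e_{a_N},\qquad \|W_j\|_{\rm TV}\le\frac{(\sum_i|b_i|)^j}{j!}. \tag{6}
$$

The exact flow is represented by the series $E$ with $E_0=\mathsf e_1$ and

$$
E_j(f)=\int_{0\le y_1\le\dots\le y_j\le1}f(y_1,y_2-y_1,\dots,1-y_j)\,dy .
$$

Both $W_j$ and $E_j$ are supported on the simplex $\Delta_j=\{g\ge0:\sum_i g_i=1\}$. Our aim is to make $\|W-E\|_{(p)}$ small.

For $h\ge0$ and $\beta\in\mathbb C$, let $W[h,\beta]$ be the series whose term of degree $j$ is $\beta^j$ times the image of $W_j$ under $g\mapsto hg$. This operation is multiplicative, sends $\mathsf e_a$ to $\mathsf e_{ha}$ and $\mathsf x$ to $\beta\mathsf x$, and satisfies $\|W_j[h,\beta]\|_*\le|\beta|^j\|W_j\|_*$. Splitting the domain of integration according to the number of $y_i$ below $h$ gives

$$
E[h,ch]\,E[h',ch']=E[h+h',c(h+h')]. \tag{7}
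$$

For $c\in\mathbb C$ and $\nu$ of degree $j$, define

$$
\Theta_c\nu=\int E[g_0,cg_0]\,\mathsf x\,E[g_1,cg_1]\cdots\mathsf x\,E[g_j,cg_j]\,d\nu(g).
$$

By (7), $\Theta_c$ is multiplicative. It replaces each $\mathsf e_a$ by $E[a,ca]$ and fixes $\mathsf x$. The term of lowest degree in $\Theta_c\nu$ is $\nu$.

**Lemma 1.** *We have $\Theta_c(E[1,\beta])=E[1,\beta+c]$. If $\nu$ is supported on $\Delta_j$ and $|c|\le1$, then $\|(\Theta_c\nu)_{j+l}\|_*\le \mathrm e\,2^l\|\nu\|_*$.*

*Proof.* The term of degree $k$ in $\Theta_c(E[1,\beta])$ integrates over $k$ ordered times, each of which carries either the weight $\beta$ or the weight $c$. Summing over the $2^k$ assignments gives $(\beta+c)^kE_k$.

For $f\in\mathcal H_{j+l}$ with $|f|\le1$, we have $(\Theta_c\nu)_{j+l}(f)=c^l\nu(F)$, where

$$
F(g)=\sum_{l_0+\dots+l_j=l}\ \prod_ig_i^{l_i}\int f(g_0h^{(0)},\dots,g_jh^{(j)})\prod_i dE_{l_i}(h^{(i)}).
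$$

On $\mathbb S^{j+1}$ this gives $|F(g)|\le(\sum_i|g_i|)^l/l!$. The function $F(g)\exp(1-\sum_i g_i)$ agrees with $F$ on $\Delta_j$, belongs to $\mathcal H_j$, and is bounded by $\mathrm e(\cos\theta)^{-l}\le \mathrm e\,2^l$. ∎

**Lemma 2 (Compression).** *Let $d\in\{1,2\}$ and $\Lambda\ge2$. Let $\nu$ be a finitely supported measure on $\Delta_d$ whose atoms have all their coordinates in $\{0\}\cup[\mathrm e^{-\Lambda},1]$. There are weights $w\ge0$ on these atoms, at most $C_\theta\Lambda^6$ of them nonzero, such that*

$$
\|w\nu\|_{\rm TV}=\|\nu\|_{\rm TV},\qquad\|\nu-w\nu\|_*\le \mathrm e^{-\Lambda}\|\nu\|_{\rm TV}.
$$

*Proof.* Cover $[\mathrm e^{-\Lambda},1]$ by $O(\Lambda)$ disjoint intervals with endpoint ratio $1+\sin\theta$, and add the set $\{0\}$. The products of these sets form $O(\Lambda^3)$ cells.

If $y$ is the midpoint of one of the intervals, the disc of radius $y\sin\theta$ about $y$ lies in $\mathbb S$. The half-length of the interval is at most half this radius. Let $f\in\mathcal H_d$ with $|f|\le1$. By Cauchy's estimates, $f$ differs on each cell by at most $24\cdot2^{-q}$ from a polynomial of degree less than $q$ in each variable.

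On each cell, require $w\nu$ and $\nu$ to have the same total variation and the same integrals of these polynomials. These are at most $2q^3+1$ real linear equations for $w$, and $w=1$ solves them. By Carathéodory's theorem for cones, there is a nonnegative solution with at most $2q^3+1$ nonzero entries. Then $\|\nu-w\nu\|_*\le48\cdot2^{-q}\|\nu\|_{\rm TV}$, so $q=O(\Lambda)$ suffices. ∎

#### 2.2.2 Construction of the schemes

We say that a scheme has *size at most $\Lambda$* if $N\le\Lambda$ and every positive $a_i$ is at least $\mathrm e^{-\Lambda}$.

**Proposition 1.** *For every $k\ge1$ there are $\kappa_k$ and $C_{k,\theta}$ such that, for each integer $\ell\ge1$, some scheme $W$ has size at most $C_{k,\theta}\ell^{\kappa_k}$, variation at most $2-1/k$, and*

$$\|W-E\|_{(k)}\le \mathrm e^{-\ell}.$$

The proof is an induction on $k$ and occupies this subsection. Put $\zeta=\mathrm e^{-\ell}$. Call a quantity *polynomial* if it is bounded by $C\ell^\kappa$, with $C=C(k,\theta)$ and $\kappa=\kappa(k)$. It suffices to treat large $\ell$ and to bound the error by a polynomial multiple of $\zeta$, since $\ell$ can then be replaced by $2\ell$.

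**Degree one.** Let $n=\lceil1/\zeta\rceil$, and let $\nu$ be the uniform probability measure on the points $(j/n,1-j/n)$, $1\le j\le n$. For $f\in\mathcal H_1$ with $|f|\le1$, Cauchy's estimate gives

$$\Big|\frac{d}{dy}f(y,1-y)\Big|\le\frac1{\sin\theta\,\min(y,1-y)}.$$

Treating the two end intervals separately, we obtain $\|\nu-E_1\|_*\le C(1+\log n)/n$. Apply Lemma 2 with $\Lambda=\log n$. The atoms of the probability measure $w\nu$ give the nodes $s_i$ of a scheme, and their masses give the $b_i$. This scheme has $W_0=E_0$, $W_1=w\nu$, variation one and polynomial size.

**Blocks.** Now let $k\ge2$, and let $U$ be a scheme given by the proposition for $k-1$. It has coefficients $a_i,b_i$ and size at most $\Lambda_0$, where $\Lambda_0$ is polynomial. Put

$$u=U_k-E_k,\qquad \|u\|_{\rm TV}\le(2^k+1)/k!\le3.$$

In the rest of this subsection, $O(\eta)$ denotes a series whose seminorm $\|\cdot\|_{(k)}$ is at most $C(k,\theta)\,\eta$. Thus $U=E+u+O(\zeta)$.

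For a measure $\nu$ on $\Delta_2$, set

$$\Gamma\nu=\int\mathsf e_{g_0}\,u[g_1,1]\,\mathsf e_{g_2}\,d\nu(g).$$

For $f\in\mathcal H_k$ we have $(\Gamma\nu)(f)=\nu(F)$, where

$$F(g)=\int f(g_0+g_1h_0,\ g_1h_1,\dots,g_1h_{k-1},\ g_1h_k+g_2)\,du(h).$$

Since $F\in\mathcal H_2$ and $|F|\le3\sup|f|$, it follows that

$$
\|\Gamma\nu\|_*\le3\|\nu\|_*. \tag{8}
$$

A *block* $J$ of length $h_J>0$ and strength $\beta_J$ is the sequence of substeps $U[h_J,\beta_J]$. Its variation is at most $2|\beta_J|$. If it starts at time $y_J$ in a product of total length one, we assign to it the atom

$$\nu_J=\beta_J^k\,\delta_{(y_J,\;h_J,\;1-y_J-h_J)}.$$

**Lemma 3.** *Let $\Pi$ be a product of blocks and of factors $\exp(b\mathsf x)$, of total length one, with $\sum|\beta_J|+\sum|b|\le3$. Let $\Pi^\circ$ be obtained by replacing each block by $E[h_J,\beta_J]$. Then*

$$\Pi=\Pi^\circ+\Gamma\sum_J\nu_J+O(\zeta).$$

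*Proof.* Replacing one block at a time gives

$$\Pi-\Pi^\circ=\sum_JP_J\,(U-E)[h_J,\beta_J]\,P_J',\qquad \|P_J\|_{(k)}\|P_J'\|_{(k)}\le \mathrm e^6.$$

The terms of $U-E$ of degrees $1,\dots,k-1$ contribute $O(\zeta\sum|\beta_J|)=O(\zeta)$. The term $u$ has degree $k$, so only the terms of degree zero in $P_J$ and $P_J'$ matter for it. These are $\mathsf e_{y_J}$ and $\mathsf e_{1-y_J-h_J}$. ∎

Fix an integer $n\ge1$. Define $R(\beta_1,\beta_2)$ by starting from $U[1,\beta_1]$ and replacing each factor $\mathsf e_{a_i}$ with $a_i>0$ by $n$ consecutive blocks $U[a_i/n,\beta_2a_i/n]$. We call these the *new blocks*. The linear substeps of $R$ sum to one, its nonlinear substeps sum to $\beta_1+\beta_2$, and its variation is at most $2|\beta_1|+2|\beta_2|$.

**Lemma 4 (Superposition).** *If $|\beta_1|,|\beta_2|\le1$ and $\beta=\beta_1+\beta_2$, then, uniformly in $n$,*

$$
R(\beta_1,\beta_2)=U[1,\beta]+(\beta_1^k-\beta^k)\,u+\Gamma\sum_{J\text{ new}}\nu_J+O(\zeta).
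$$

*Proof.* Lemma 3 applies to $R$, and (7) gives $R^\circ=\Theta_{\beta_2}(U[1,\beta_1])$. By Lemma 1,

$$R^\circ=E[1,\beta]+\beta_1^ku+O(\zeta).$$

Subtract the identity $U[1,\beta]=E[1,\beta]+\beta^ku+O(\zeta)$. ∎

**The induction step.** Choose

$$
\Lambda=(\ell+1)(\Lambda_0+\ell),\qquad M=\lceil C_\theta\Lambda^6\rceil,\qquad n=\max\{2^{2k+1},(24k^2M)^2\}.
$$

These quantities are polynomial, so $\log n\le\ell$ for large $\ell$.

We construct schemes $W^0,\dots,W^\ell$, each with a set of *active* blocks occupying non-overlapping time intervals. Let $\nu^j$ be the sum of the atoms of the active blocks of $W^j$, and put

$$\mu_j=\|\nu^j\|_{\rm TV}=\sum_{J\text{ active}}|\beta_J|^k.$$

Start with $W^0=U[1/n,1/n]^n$, with all $n$ blocks active. By Lemma 3 and (7),

$$
W^0=E+\Gamma\nu^0+O(\zeta),\qquad\mu_0=n^{1-k}. \tag{9}
$$

Given $W^j$, apply Lemma 2 to $\nu^j$ to obtain weights $w^j=(w_J)$. For each of the at most $M$ blocks with $w_J>0$, choose $\beta_1,\beta_2\in\mathbb C$ with

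$$
\beta_1^k=(1-w_J)\beta_J^k,\qquad\beta_2=\beta_J-\beta_1, \tag{10}
$$

and replace the block by $R(\beta_1,\beta_2)[h_J,1]$. This preserves the sums of the linear and of the nonlinear substeps, so the result is a scheme $W^{j+1}$. Its active blocks are exactly the new blocks created in this round.

*Size.* By induction, every positive linear substep of $W^j$ has length at least $(\mathrm e^{-\Lambda_0}/n)^{j+1}\ge \mathrm e^{-\Lambda}$. The coordinates of the atoms of $\nu^j$ are sums of linear substeps, so Lemma 2 does apply. The scheme $W^\ell$ has at most $n\Lambda_0+\ell Mn\Lambda_0(\Lambda_0+1)$ stages. Its size is therefore polynomial.

*Decay of $\mu_j$.* From (10),

$$|\beta_1|^k\le(1+w_J)|\beta_J|^k,\qquad|\beta_2|^k\le2^k(1+w_J)|\beta_J|^k.$$

Moreover, $\sum_J(1+w_J)|\beta_J|^k=2\mu_j$. The new blocks of one replacement contribute $n\sum_i|\beta_2a_i/n|^k\le n^{1-k}|\beta_2|^k$ to $\mu_{j+1}$. Hence

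$$\mu_{j+1}\le2^{k+1}n^{1-k}\mu_j\le2^{-k}\mu_j.$$

Since $k\ge2$, we conclude that $\mu_j^{1/k}\le2^{-j}n^{-1/2}$ and $\mu_\ell\le\zeta$. In round $j$ we also have

$$|\beta_1|,|\beta_2|\le2(2\mu_j)^{1/k}\le3\cdot2^{-j}n^{-1/2}\le1.$$

*Variation.* A replacement in round $j$ increases the variation by at most $12\cdot2^{-j}n^{-1/2}$. The total increase is at most $24Mn^{-1/2}\le k^{-2}$. Thus every scheme that occurs, including those between single replacements, has variation at most

$$2-\frac1{k-1}+\frac1{k^2}\le2-\frac1k.$$

*Error.* Consider a single replacement. By (6), the product of the seminorms of the factors to the left and right of the block is at most $\mathrm e^2$. Their terms of degree zero are $\mathsf e_{y_J}$ and $\mathsf e_{1-y_J-h_J}$. By Lemma 4 and (10), the replacement therefore changes the series by

$$-w_J\Gamma\nu_J+\Gamma\sum_{J'\text{ new}}\nu_{J'}+O(\zeta).$$

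Summing over one round gives

$$W^{j+1}=W^j-\Gamma(w^j\nu^j)+\Gamma\nu^{j+1}+O(M\zeta).$$

Together with (9), this yields

$$
W^\ell-E=\Gamma\nu^\ell+\sum_{j<\ell}\Gamma(\nu^j-w^j\nu^j)+O(\ell M\zeta).
$$

By (8), Lemma 2 and $\mu_\ell\le\zeta$, the right-hand side is $O(\ell M\zeta)$. This proves Proposition 1. ∎

#### 2.2.3 The local error of the full-rank splitting

**Proposition 2.** *Under Assumption 1(a) and (b), there is an angle $\theta$, depending only on $C_s,B,\gamma$, with the following property. For every scheme $W$ of variation at most two, every $\tau\le\tau_0$ and every $t\in[0,T-\tau]$,*

$$
\|\mathcal S_\tau(X(t))-X(t+\tau)\|\le C\big(\tau^{p+1}+\tau\|W-E\|_{(p)}\big).
$$

*The constants $C$ and $\tau_0$ depend only on $p,\omega,C_s,B,\gamma$.*

*Proof.* Put $\rho=\gamma/(16B)$. Take $\tau_0<\min\{1,\gamma,\rho/2\}$ with $\mathrm e^{\omega\tau_0}\le2$. Variation of constants gives

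$$
\|\mathrm e^{s\mathcal A}X(t)-X(t+s)\|\le2B\tau\le\gamma/8,\qquad0\le s\le\tau. \tag{11}
$$

*Expansion in powers of $G$.* Replace $G$ by $zG$, where $|z|<\rho/\tau$, and start both the exact flow and the splitting at $X(t)$. While they remain in $\mathcal U$, both trajectories differ from $\mathrm e^{s\mathcal A}X(t)$ by at most $4|z|\tau B\le\gamma/4$. By (11) they stay within $\gamma/2$ of $X(t+s)$, and so never leave $\mathcal U$.

The difference $D(z)=\sum_kD_kz^k$ between the split and the exact end values is thus holomorphic and bounded by $\gamma$. We have $D_0=0$ and $\|D_k\|\le\gamma(\tau/\rho)^k$. Hence

$$
\|D(1)\|\le\sum_{k=1}^p\|D_k\|+C\tau^{p+1}. \tag{12}
$$

*The coefficients.* For a holomorphic function $\psi(t,Z)$, put

$$(\mathcal K_a\psi)(t,Z)=\psi(t+a,\mathrm e^{a\mathcal A}Z),\qquad(\mathcal D\psi)(t,Z)=\partial_Z\psi(t,Z)\,G(t,Z).$$

Composition with the nonlinear flow over a time $h$ has the Taylor series $\exp(h\mathcal D)$. Along the exact trajectory $X_z$ of the problem with $zG$,

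$$\frac d{ds}(\mathcal K_{a-s}\psi)(t+s,X_z(t+s))=z\,(\mathcal D\mathcal K_{a-s}\psi)(t+s,X_z(t+s)).$$

We multiply the Taylor series for the splitting, and integrate this identity repeatedly for the exact flow. With $\psi_0(t,Z)=Z$, the result is

$$
D_k=\tau^k(W_k-E_k)(f_k),\qquad f_k(g)=(\mathcal K_{\tau g_0}\mathcal D\mathcal K_{\tau g_1}\cdots\mathcal D\mathcal K_{\tau g_k}\psi_0)(t,X(t)). \tag{13}
$$

Equivalently, $f_k(g)=\partial_{\xi_1}\cdots\partial_{\xi_k}Z_k|_{\xi=0}$, where $y_i=g_0+\dots+g_i$ and

$$
Z_0=\mathrm e^{\tau g_0\mathcal A}X(t),\qquad Z_i=\mathrm e^{\tau g_i\mathcal A}\big(Z_{i-1}+\xi_iG(t+\tau y_{i-1},Z_{i-1})\big). \tag{14}
$$

*Extension to the sector.* Choose $\theta$ so small that $\eta:=\mathrm eC_s\tan2\theta$ satisfies $\eta\le1/4$ and $4\eta B\le\gamma/8$. Assumption (a) implies

$$\|\mathcal A^j\mathrm e^{s\mathcal A}\|\le(jC_s/s)^j\mathrm e^{\omega s}\le j!\,(\mathrm eC_s/s)^j\mathrm e^{\omega s}.$$

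For $|\arg y|\le2\theta$ and $\operatorname{Re}y\le1$, Taylor expansion about $\operatorname{Re}y$ therefore gives

$$
\|\mathrm e^{\tau y\mathcal A}-\mathrm e^{\tau(\operatorname{Re}y)\mathcal A}\|\le2\sum_{j\ge1}\eta^j\le4\eta,\qquad\|\mathrm e^{\tau y\mathcal A}\|\le3. \tag{15}
$$

Let $k\le p$, and let $g_0,\dots,g_k$ be complex numbers with sum one, each zero or of argument at most $2\theta$ in modulus. Then (15) applies to every $g_i$ and every $y_i$. Suppose that $|\xi_i|\le\gamma/(4p3^pB)$ for all $i$. Induction in (14), using (11) and (15), gives

$$\|Z_i-\mathrm e^{\tau y_i\mathcal A}X(t)\|\le\gamma/4,\qquad\|Z_i-X(t+\tau\operatorname{Re}y_i)\|\le\gamma/2.$$

Since also $\tau|\operatorname{Im}y_i|<\gamma$, all arguments of $G$ lie in $\mathcal U$. Cauchy's estimate in $\xi$ now yields $\|f_k(g)\|\le C$.

For $g\in\mathbb S^{k+1}\setminus\{0\}$ and $\sigma=\sum_i g_i$, the point $g/\sigma$ is of the kind just considered. Define

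$$\tilde f_k(g)=\frac{2\sigma}{1+\sigma}\,f_k(g/\sigma),\qquad \tilde f_k(0)=0.$$

This function is continuous, holomorphic in the interior, bounded by $2C$, and equal to $f_k$ on $\Delta_k$. Applying linear functionals of norm one in (13), we obtain $\|D_k\|\le2C\tau^k\|W_k-E_k\|_*$. Insert this in (12). ∎

#### 2.2.4 The low-rank substeps

**Lemma 5.** *Under Assumption 1(b) and (c), let $t\in[0,T]$, and let $Y$ have rank at most $r$ with $\|Y-X(t)\|\le\gamma/2$. For complex $h$ with $|h|\le h_0$,*

$$\|\widetilde\Phi^{G,t}_h(Y)-\Phi^{G,t}_h(Y)\|\le C|h|(\varepsilon+|h|^p).$$

*The constants $C$ and $h_0$ depend only on $L,B,\gamma$ and the Runge–Kutta method.*

*Proof.* Take $h_0\le\gamma/(8B)$. Let $Z(s)$, $0\le s\le1$, solve $Z'=hG(t,Z)$ with $Z(0)=Y$. Let $d(s)$ be its distance from the matrices of rank at most $r$. The function $d$ is Lipschitz, and $d(s)\le\|Z(s)-Y\|\le\gamma/8$.

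Suppose that $d$ is differentiable at $s$ and $d(s)>0$. A best approximation $\widehat Y$ of $Z(s)$ then has rank exactly $r$ and lies within $3\gamma/4$ of $X(t)$. The residual $Z(s)-\widehat Y$ is orthogonal to the tangent space at $\widehat Y$. Since $d\le\|Z-\widehat Y\|$, with equality at $s$,

$$d'(s)=\frac{\operatorname{Re}\langle Z(s)-\widehat Y,\,hG(t,Z(s))\rangle}{d(s)}\le|h|(\varepsilon+Ld(s)).$$

On the set where $d=0$ we have $d'=0$ almost everywhere. Gronwall's inequality gives $d(1)\le|h|\varepsilon\,\mathrm e^{L|h|}$.

Let $\widetilde Z$ be the Runge–Kutta result before truncation. As a function of $h$, the difference $\widetilde Z-Z(1)$ is holomorphic and bounded by $\gamma$ on a disc whose radius depends only on $\gamma$, $B$ and the method. It vanishes to order $p+1$ at zero. After decreasing $h_0$, the Schwarz lemma gives $\|\widetilde Z-Z(1)\|\le C|h|^{p+1}$. Finally, truncation moves $\widetilde Z$ by at most $d(1)+\|\widetilde Z-Z(1)\|$. ∎

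#### 2.2.5 Proof of Theorem 2

Take $\theta$ from Proposition 2. Use the scheme of Proposition 1 with $k=p$ and $\ell=\lceil p|\log\tau|\rceil$. It has the stated number of stages and variation, and its full-rank local error is at most $C\tau^{p+1}$.

Put $d_n=\|Y^n-X(t_n)\|$. We compare the low-rank step from $Y^n$ with the full-rank step from $X(t_n)$, substep by substep. The full-rank trajectory stays within $6B\tau$ of the exact solution, and this is at most $\gamma/8$ for small $\tau_0$.

As long as the distance between the two trajectories is at most $\gamma/8$, Lemma 5 applies. A linear substep multiplies the distance by at most $\mathrm e^{\omega a_i\tau}$. A nonlinear substep multiplies it by at most $\mathrm e^{L|b_i|\tau}$ and adds at most $C|b_i|\tau(\varepsilon+\tau^p)$. Since $\sum a_i=1$ and $\sum|b_i|\le2$, the distance is bounded throughout the step by

$$\mathrm e^{(\omega+2L)\tau}\big(d_n+C\tau(\varepsilon+\tau^p)\big).$$

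Adding the local error gives

$$d_{n+1}\le \mathrm e^{(\omega+2L)\tau}d_n+C\tau(\varepsilon+\tau^p),$$

and (5) follows by summation. For sufficiently small $c$ and $\tau_0$, these bounds keep the distance below $\gamma/8$, which justifies the argument by induction over the substeps. The full-rank assertion follows in the same way, without Lemma 5. ∎

### Further remarks

The bound on the variation is what keeps the number of stages out of the coefficient of $\varepsilon$ in (5). The construction needs only elementary linear algebra for Lemma 2 and the roots in (10). Complex numbers enter through these roots, because the weights $w_J$ can exceed one.

The exponent $\kappa$ produced by the proof grows rapidly with $p$, and we make no claim of practical efficiency. The $b_i$ may have negative real parts. This is harmless for a non-stiff $G$, but it would matter if both subproblems were stiff.

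## 3 Test problems and lower bounds

For $\lambda\ge1$ and $\alpha\in\{0,1\}$, consider (1) on $[0,1]$ with

$$
A=\begin{pmatrix}0&0&0\\0&-\lambda&0\\0&0&0\end{pmatrix},\qquad G(X)=KX,\qquad K=\begin{pmatrix}0&0&0\\\lambda^{-\alpha}&0&0\\0&1&0\end{pmatrix}, \tag{16}
$$

and $X^0=\operatorname{diag}(1,0,0)$. Under both subflows only the first column of $X$ is nonzero, and it has the form $(1,v_2,v_3)^\top$. For the exact solution,

$$
v_2(t)=\lambda^{-1-\alpha}(1-\mathrm e^{-\lambda t}),\qquad v_3(t)=\int_0^tv_2(s)\,ds\le\lambda^{-1-\alpha}. \tag{17}
$$

The operator $\mathcal A$ is self-adjoint and nonpositive, $\|K\|_2=1$, and $\|X(t)\|\le2$. The matrix $KY$ is tangent to $\mathcal M$ at every $Y\in\mathcal M$. Assumption 1 therefore holds with the constants (4). Furthermore, $\mathcal AX^0=0$ and $\|\mathcal AG(X(t))\|=\lambda^{1-\alpha}$. Thus $\alpha=1$ is the compatible case and $\alpha=0$ the incompatible one.

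Since $K^3=0$, every explicit Runge–Kutta method of order at least two solves the nonlinear substeps exactly. Truncation to rank one changes nothing, so the low-rank and full-rank splittings coincide for these methods.

### 3.1 Real coefficients: proof of Theorem 1

Take $\lambda=4N$ and $\tau=1$. By adding stages with $b_i=0$, we may assume that there are exactly $N$ stages. The $i$th nonlinear substep acts by

$$(v_2,v_3)\mapsto\big(v_2+\lambda^{-\alpha}b_i,\ v_3+b_iv_2+\tfrac12\lambda^{-\alpha}b_i^2\big).$$

Let $y_i^-$ and $y_i=y_i^-+b_i$ be the values of $\lambda^\alpha v_2$ before and after this substep. The substep increases $\lambda^\alpha v_3$ by $\frac12\big(y_i^2-(y_i^-)^2\big)$.

We have $y_1^-=0$ and $y_{i+1}^-=q_iy_i$, where $q_i=\mathrm e^{-\lambda a_i}$ for $1\le i<N$. Put $q_N=0$, and let $Q$ be the final value of $\lambda^\alpha v_3$. Summation gives

$$
Q=\frac12\sum_{i=1}^N(1-q_i^2)\,y_i^2,\qquad\sum_{i=1}^Nb_i=\sum_{i=1}^N(1-q_i)\,y_i .
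$$

The $y_i$ are real, and $(1-q)^2\le1-q^2$ for $q\in[0,1]$. The Cauchy–Schwarz inequality therefore yields

$$
Q\ge\frac1{2N}\Big(\sum_ib_i\Big)^2. \tag{18}
$$

As $\sum b_i=1$, the computed value of $v_3$ is at least $2\lambda^{-1-\alpha}$. By (17), the error is at least $\lambda^{-1-\alpha}=(4N)^{-1-\alpha}$. ∎

**Remark 2.** The test problem depends only on $N$ and $\alpha$. The bound therefore covers real coefficients chosen adaptively or at random.

It also extends to complex coefficients with $|\arg b_i|\le\varphi<\pi/4$. Indeed,

$$Q(b)=\tfrac12\sum_{i,j}b_ib_j\,\mathrm e^{-\lambda|s_i-s_j|}$$

has positive coefficients, so (18) gives $\operatorname{Re}Q(b)\ge\cos(2\varphi)\,Q(|b|)\ge\cos(2\varphi)/(2N)$. With $\lambda=4N/\cos2\varphi$, the error is again at least $\lambda^{-1-\alpha}$.

### 3.2 Complex coefficients: proof of Theorem 3

Put $z=\lambda\tau$. After one step, the error in $v_2$ is $\tau^{1+\alpha}z^{-\alpha}\chi(z)$, where

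$$\chi(z)=\int_0^1\mathrm e^{-zs}\,ds-\sum_{i=1}^Nb_i\mathrm e^{-z(1-s_i)}.$$

Let $\sigma=\pi/\sqrt N$ and $z_j=5N\mathrm e^{j\sigma}$ for $0\le j\le N$. Choose a real unit vector $(c_0,\dots,c_N)$ such that $F(s)=\sum_jc_j\mathrm e^{-z_js}$ vanishes at the $N$ points $1-s_i$. Then

$$
\int_0^1F^2\,ds=\sum_{j,l}c_jc_l\,\chi(z_j+z_l)\le(N+1)\max_{j,l}|\chi(z_j+z_l)|. \tag{19}
$$

The Gram matrix of the functions $\mathrm e^{-z_js}$ on $(0,\infty)$ is the Cauchy matrix $H=\big(1/(z_j+z_l)\big)_{j,l}$. Cauchy's determinant formula gives

$$(H^{-1})_{jj}=2z_j\prod_{l\ne j}\coth^2\frac{|j-l|\sigma}2\le2z_j\,\mathrm e^{\pi^2/\sigma},$$

where we used

$$\sum_{l\ge1}\log\coth\frac{l\sigma}2\le\int_0^\infty\log\coth\frac{x\sigma}2\,dx=\frac{\pi^2}{4\sigma}.$$

Consequently,

$$\int_0^\infty F^2\,ds\ge\frac1{\operatorname{tr}H^{-1}}\ge\mu:=\frac{\mathrm e^{-2\pi\sqrt N}}{10N(N+1)}.$$

On the other hand, $F(s)^2\le(N+1)\mathrm e^{-10Ns}$. Since $2(N+1)^2\le \mathrm e^{3N}$ and $2\pi\sqrt N\le7N$,

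$$\int_1^\infty F^2\,ds\le\frac{(N+1)\mathrm e^{-10N}}{10N}\le\frac\mu2.$$

By (19), some $z\in[10N,\,10N\mathrm e^{\pi\sqrt N}]$ satisfies $|\chi(z)|\ge\mu/(2N+2)$. For this $z$ we have $z^{-\alpha}|\chi(z)|\ge \mathrm e^{-C_0\sqrt N}$, with an absolute constant $C_0$. Taking $\lambda=z/\tau$ in (16) proves the error bound.

If this error is at most $C\tau^p$, then $C_0\sqrt N\ge(p-1-\alpha)\log(1/\tau)-\log C$. This gives the last assertion. ∎

## Conclusion

Among real compositions of the two flows of (1), the worst-case order is at most two under the compatibility condition and at most one without it. For holomorphic nonlinearities, complex substeps give every order without that condition, at a polylogarithmic cost per step. The result carries over to fixed rank when the normal component is small near the solution. For each order $p\ge2$, the optimal exponent of $|\log\tau|$ in the number of stages is finite and at least two. Its value remains open, as does the existence of schemes of this kind that are short enough for practical use.

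## References

1. C. Scalone, N. Guglielmi, Convergence of a low-rank Strang splitting for stiff matrix differential equations, arXiv:2602.07437 (2026).
2. A. Ostermann, C. Piazzola, H. Walach, Convergence of a low-rank Lie–Trotter splitting for stiff matrix differential equations, *SIAM J. Numer. Anal.* 57 (2019).
3. G. Ceruti, L. Einkemmer, J. Kusch, C. Lubich, A robust second-order low-rank BUG integrator based on the midpoint rule, *BIT* 64 (2024).
4. Q. Sheng, Solving linear partial differential equations by exponential splitting, *IMA J. Numer. Anal.* 9 (1989).
5. M. Suzuki, General theory of fractal path integrals with applications to many-body theories and statistical physics, *J. Math. Phys.* 32 (1991).
6. S. A. Chin, A fundamental theorem on the structure of symplectic integrators, *Phys. Lett. A* 354 (2006).
7. F. Castella, P. Chartier, S. Descombes, G. Vilmart, Splitting methods with complex times for parabolic equations, *BIT* 49 (2009).
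8. E. Hansen, A. Ostermann, High order splitting methods for analytic semigroups exist, *BIT* 49 (2009).
9. K. Beauchard, A. Busnot Laurent, F. Marbach, Control theory and splitting methods, preprint (2024).
10. S. Blanes, F. Casas, P. Chartier, A. Murua, Optimized high-order splitting methods for some classes of parabolic equations, *Math. Comp.* 82 (2013).
11. L. Einkemmer, A. Ostermann, Overcoming order reduction in diffusion-reaction splitting. Part 1: Dirichlet boundary conditions, *SIAM J. Sci. Comput.* 37 (2015).
12. G. Bertoli, G. Vilmart, Strang splitting method for semilinear parabolic problems with inhomogeneous boundary conditions: a correction based on the flow of the nonlinearity, *SIAM J. Sci. Comput.* 42 (2020).
13. R. Häberli, Overcoming the order barrier two in splitting methods when applied to semilinear parabolic problems with non-periodic boundary conditions, arXiv:2306.10966 (2023).
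14. J. Bernier, R. Häberli, G. Vilmart, Arbitrary high order splitting methods for linear Schrödinger equations with non-trivial compatibility conditions, arXiv:2607.04835 (2026).
15. C. Arranz-Simón, B. Cano, Splitting methods for nonlinear Schrödinger equation without order reduction, arXiv:2607.08387 (2026).
16. M. Fliess, Fonctionnelles causales non linéaires et indéterminées non commutatives, *Bull. Soc. Math. France* 109 (1981).
17. C. Litterer, T. Lyons, High order recombination and an application to cubature on Wiener space, *Ann. Appl. Probab.* 22 (2012).
18. E. Kieri, B. Vandereycken, Projection methods for dynamical low-rank approximation of high-dimensional problems, *Comput. Methods Appl. Math.* 19 (2019).
19. D. J. Newman, Rational approximation to $|x|$, *Michigan Math. J.* 11 (1964).
20. J.-E. Andersson, Optimal quadrature of $H^p$ functions, *Math. Z.* 172 (1980).
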